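# Stochastic diagonal estimation with an optimal number of matrix-vector multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many matrix-vector multiplications are needed to estimate the diagonal of an implicit $n\times n$ matrix, with Euclidean error at most $\varepsilon$ times the Frobenius norm of its off-diagonal part and failure probability at most $\delta=e^{-L}$. Han, Li and Zhu showed that $O((L+\log(n/\varepsilon))/\varepsilon^2)$ Gaussian queries suffice. The best earlier bound, due to Dharangutte and Musco, is $O(L/\varepsilon^2)$. We show that the optimal number is
$$\Theta\left(\min\left\{n,\ \frac{L}{\log(1+\varepsilon^2L)}\right\}\right),$$
which is $O(\varepsilon^{-2}+L)$. The algorithm runs the usual Gaussian estimator and then computes exactly the entries with the largest residuals. The lower bound holds for all adaptive algorithms, even on symmetric matrices. For unrestricted $n$ and $\varepsilon\to0$, we also determine the leading constant when $\varepsilon^2L\to0$ and when $\varepsilon^2L\to\infty$.

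## 1. Introduction

For a matrix $B\in\mathbb R^{n\times n}$, each diagonal entry $B_{ii}=e_i^{\mathrm T}Be_i$ can be obtained from one matrix-vector multiplication. The whole diagonal is needed in electronic structure calculations, network analysis and preconditioning, where $n$ multiplications are often too expensive. Bekas et al. [6] therefore proposed the estimator
$$\mathrm{EST}^m_{\mathrm{diag}(B)}=\Big[\sum_{j=1}^m\omega^{(j)}\odot B\omega^{(j)}\Big]\oslash\Big[\sum_{j=1}^m\omega^{(j)}\odot\omega^{(j)}\Big],\tag{1.1}$$
where the $\omega^{(j)}$ are independent random query vectors and $\odot,\oslash$ act entrywise.

Let $B_{\rm off}$ be $B$ with its diagonal replaced by zeros. The standard requirement on an estimate $\hat d$ is
$$\mathbb P\big\{|\hat d-\mathrm{diag}(B)|\le\varepsilon\|B_{\rm off}\|_F\big\}\ge1-\delta,\tag{1.2}$$
where $|\cdot|$ is the Euclidean norm. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $L=\log(1/\delta)$.

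Baston and Nakatsukasa [5] proved (1.2) for $m=O(\log(n/\delta)/\varepsilon^2)$, and Hallman et al. [11] analyzed several query distributions. The main theorem of Han, Li and Zhu [12, Thm. 2.4], with their absolute tolerance written as $\varepsilon\|B_{\rm off}\|_F$, states that Gaussian queries achieve (1.2) when
$$m\ge1+\frac{2\log\big(\sqrt{2/\pi}\,n/(\varepsilon\delta)\big)}{\log(1+\varepsilon^2)}.\tag{1.3}$$

Dharangutte and Musco [8] obtained the dimension-free bound $O(L/\varepsilon^2)$ for Rademacher queries. They showed that it is tight for that estimator and asked whether it is optimal among all algorithms. Amsel et al. [4] proved an $\Omega(\varepsilon^{-2})$ lower bound for adaptive algorithms, which settles the order for constant $\delta$. Musco and Ramesh [16] recently refined the results of [4] for general sparsity patterns, without improving the dependence on $\delta$.

*Contributions.* Define
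$$\Lambda=\frac{L}{\log(1+\varepsilon^2L)},\qquad\text{so that}\qquad \varepsilon^{-2}\le\Lambda\le\varepsilon^{-2}+L .$$
Our main result, Theorem 4.3, is that the optimal cost of (1.2) is $\Theta(\min\{n,\Lambda\})$. This answers the question of [8] in the negative. For example, when $L=\varepsilon^{-2}$ the cost falls from order $\varepsilon^{-4}$ to order $\varepsilon^{-2}$. For unrestricted $n$ and $\varepsilon\to0$, the optimal cost is $(1+o(1))\Lambda$ if $\varepsilon^2L\to0$ and $(2+o(1))\Lambda$ if $\varepsilon^2L\to\infty$.

The algorithm uses two rounds of multiplications with $B$ and none with $B^{\mathrm T}$. With one such round, order $L/\varepsilon^2$ is necessary (Proposition 4.4). We also sharpen (1.3) for the unmodified Gaussian estimator (Corollary 2.4).

Treating a dominant part exactly and sampling the rest is the idea behind Hutch++ [14] and the projection methods of [5, 12]. Here the dominant part is a set of rows. Sketches have long been used to find heavy coordinates [7], and Tsyganov et al. [18] locate a largest row by sketching and then evaluate it exactly. A lower bound of order $L/\log L$ was proved for non-adaptive trace estimation in [13].

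*Organization.* Section 2 analyzes the Gaussian estimator in terms of row norms. Section 3 presents the adaptive estimator and its cost. Section 4 proves optimality, and Section 5 concludes.

## 2. Diagonal estimation based on row norms

In this section, we show that the large deviations of (1.1) are caused by the largest rows of $B_{\rm off}$.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random scalar or vector. For a matrix $M$, $\|M\|_{\rm op}$ is its spectral norm and $\rho(M)$ is its largest Euclidean row norm. The diagonal matrix with diagonal $x$ is $D_x$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1. Preliminary analysis

Let the query vectors be the columns of a standard Gaussian matrix $G\in\mathbb R^{n\times m}$. Write the $i$-th row of $G$ as $g_i=\sqrt{a_i}\,u_i$, where $a_i\sim\chi^2_m$ and $u_i$ is uniform on the sphere $S^{m-1}$. All the $a_i$ and $u_i$ are independent. Put
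$$r_i^2=\sum_{j\ne i}B_{ij}^2,\qquad F=\|B_{\rm off}\|_F,\qquad y_i=\sum_{j\ne i}B_{ij}g_j .$$
The error $z=\mathrm{EST}^m_{\mathrm{diag}(B)}-\mathrm{diag}(B)$ has entries
$$z_i=\frac{\langle g_i,y_i\rangle}{a_i}=\sum_{j\ne i}B_{ij}\sqrt{a_j/a_i}\,\langle u_i,u_j\rangle.\tag{2.1}$$

The vector $y_i\sim\mathcal N(0,r_i^2I_m)$ is independent of $g_i$. Hence, for $r_i>0$, the variable $\sqrt m\,z_i/r_i$ has Student's distribution with $m$ degrees of freedom [5, 11]. A matrix with a single nonzero off-diagonal row therefore forces (1.1) to use order $L/\varepsilon^2$ queries. Yet one multiplication by the right basis vector would remove its error entirely.

We use two known results.

**(F1)** Suppose a probability measure satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2\beta\,\mathbb E|\nabla f|^2$. Then every Lipschitz $f$ satisfies $\operatorname{Var}f\le\beta\,\mathbb E|\nabla f|^2$ and, by Aida and Stroock [3],
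$$\|f\|_p^2\le\|f\|_2^2+\beta(p-2)\|\nabla f\|_p^2\qquad(p\ge2).$$
One may take $\beta=1$ for the standard Gaussian measure [9]. One may take $\beta=1/(m-1)$ for the uniform measure on $S^{m-1}$ [15], and hence for its products. In particular, an $\ell$-Lipschitz function of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_p\le\ell\sqrt p$.

**(F2)** For a fixed matrix $S$, we have $\mathbb E\|SG\|_{\rm op}\le\|S\|_F+\sqrt m\,\|S\|_{\rm op}$ [10, Prop. 10.1].

**Lemma 2.1.** *Let $a\sim\chi^2_\nu$ with $\nu\ge3$, and let $p\ge2$. Then $\|a^{1/2}\|_p^2\le\nu+p$. If also $p\le\nu-1$, then*
$$\|a^{-1/2}\|_p^2\le\min\Big\{\frac1{\nu-p},\frac4\nu\Big\}.$$

*Proof.* The first bound is (F1) applied to the Euclidean norm.

For $s<\nu/2$ we have $\mathbb Ea^{-s}=2^{-s}\Gamma(\nu/2-s)/\Gamma(\nu/2)$. Taking $s=p/2$ gives
$$(\nu-p)\,\mathbb Ea^{-s}=\mathbb Ea^{-(s-1)}\le(\mathbb Ea^{-s})^{1-1/s},$$
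which proves the bound $1/(\nu-p)$.

Stirling's inequality $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ gives $\mathbb Ea^{-(\nu-1)/2}\le\nu^{-(\nu-1)/2}e^{\nu/2}/\sqrt2$. Thus
$$\|a^{-1/2}\|_p^2\le\|a^{-1/2}\|_{\nu-1}^2\le\frac e\nu\Big(\frac e2\Big)^{1/(\nu-1)}\le\frac4\nu.\qquad\square$$

### 2.2. Theoretical analysis

Given the $a_i$, the error (2.1) is a vector-valued quadratic form in the $u_i$. Moment bounds for such forms in independent subgaussian variables appear in [1]. We need a spherical version with leading constant one, and we obtain it from (F1) in the manner of [2].

**Lemma 2.2.** *Let $M\in\mathbb R^{n\times n}$ be fixed with zero diagonal. Let $f_M$ be the Euclidean norm of the vector with entries $\sum_jM_{ij}\langle u_i,u_j\rangle$. For $m\ge3$ and $p\ge2$,*
$$\|f_M\|_p\le\frac{\|M\|_F}{\sqrt m}+\frac{2\sqrt p}{m-1}\Big(\|M\|_F+\rho(M)(\sqrt m+\sqrt p)\Big).$$

*Proof.* For $j,l\ne i$, the expectation of $\langle u_i,u_j\rangle\langle u_i,u_l\rangle$ is $1/m$ if $j=l$ and $0$ otherwise. Hence $\|f_M\|_2=\|M\|_F/\sqrt m$.

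Let $U$ have rows $u_i$, so that $f_M=\max_{|x|=1}\operatorname{tr}(D_xMUU^{\mathrm T})$. Where $f_M>0$, its Euclidean gradient is $D_xMU+M^{\mathrm T}D_xU$, with $x$ the maximizer. The spherical gradient is a projection of this matrix, and it vanishes almost everywhere on $\{f_M=0\}$.

Write $M=D_wV$, where $w$ is the vector of row norms of $M$ and the rows of $V$ have norm at most one. Then $\|D_xMU\|_F\le\rho(MU)$, and
$$\|M^{\mathrm T}D_xU\|_F=\|(D_xV)^{\mathrm T}D_wU\|_F\le\|D_wU\|_{\rm op}$$
because $\|D_xV\|_F\le1$. Therefore $|\nabla f_M|\le\Phi(U)$, where
$$\Phi(X)=\rho(MX)+\|D_wX\|_{\rm op}.$$

The function $\Phi$ is a seminorm and is $2\rho(M)$-Lipschitz in the Frobenius norm. We have $\mathbb E[G\mid U]=(\mathbb E\sqrt{a_1})\,U$, and $\mathbb E\sqrt{a_1}\ge\sqrt{m-1}$ because $\operatorname{Var}\sqrt{a_1}\le1$. Jensen's inequality gives
$$\|\Phi(U)\|_p\le\|\Phi(G)\|_p/\sqrt{m-1}.$$

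The norm of the $i$-th row of $MG$ has mean at most $w_i\sqrt m$ and variance at most $w_i^2$. The largest deviation from these means is at most the Euclidean norm of all the deviations, so
$$\mathbb E\rho(MG)\le\rho(M)\sqrt m+\|M\|_F .$$
By (F2), the same bound holds for $\mathbb E\|D_wG\|_{\rm op}$. The Gaussian case of (F1) now yields
$$\|\Phi(G)\|_p\le2\big(\|M\|_F+\rho(M)(\sqrt m+\sqrt p)\big).$$
Applying the spherical case of (F1) to $f_M$ completes the proof. $\square$

**Theorem 2.3.** *Let $B\in\mathbb R^{n\times n}$, $m\ge8$ and $2\le p\le m-1$. Put $\tau=\max\{\rho(B_{\rm off}),F/\sqrt m\}$. With Gaussian query vectors,*
$$\big\|\mathrm{EST}^m_{\mathrm{diag}(B)}-\mathrm{diag}(B)\big\|_p\le\frac F{\sqrt m}+28\,\tau\sqrt{\frac pm}.$$

*Proof.* By (2.1), $|z|=f_M$ with $M_{ij}=(B_{\rm off})_{ij}\sqrt{a_j/a_i}$. This matrix is independent of the $u_i$.

Put $x=p/m$ and note that $\min\{1/(1-x),4\}\le1+4x$. For $i\ne j$, independence and Lemma 2.1 give
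$$\|a_j/a_i\|_{p/2}\le(1+x)\min\{1/(1-x),4\}\le\min\{8,(1+5x/2)^2\}.$$
The triangle inequality in $L^{p/2}$ then gives
$$\big\|\,\|M\|_F\big\|_p\le F\min\{3,\,1+5x/2\}.$$

In the same way, the norm of row $i$ of $M$ has $L^{m-1}$ norm at most $\sqrt8\,r_i$. Since $\sum_ir_i^{m-1}\le\tau^{m-3}F^2\le m\tau^{m-1}$,
$$\|\rho(M)\|_p\le\|\rho(M)\|_{m-1}\le\sqrt8\,m^{1/(m-1)}\tau\le4\tau .$$

Apply Lemma 2.2 conditionally on the $a_i$ and take $L^p$ norms. Using $F\le\tau\sqrt m$ and $p\le m$, we obtain
$$\|z\|_p\le\frac F{\sqrt m}+\frac52x\tau+\frac{2\sqrt p}{m-1}\cdot11\tau\sqrt m\le\frac F{\sqrt m}+\Big(\frac52+\frac{176}7\Big)\tau\sqrt x.\qquad\square$$

**Corollary 2.4.** *If $F>0$, the Gaussian estimator (1.1) satisfies (1.2) whenever*
$$m\ge C\Big(\frac1{\varepsilon^2}+L+\frac L{\varepsilon^2}\cdot\frac{\rho(B_{\rm off})^2}{\|B_{\rm off}\|_F^2}\Big).$$

*Proof.* Take $p=3L$, which lies in $[2,m-1]$. Theorem 2.3 gives
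$$\|z\|_p\le29F/\sqrt m+28\rho(B_{\rm off})\sqrt{3L/m}\le e^{-1/3}\varepsilon F.$$
Markov's inequality for $|z|^p$ finishes the proof. $\square$

In contrast to (1.3), the dimension does not appear, and $L/\varepsilon^2$ is weighted by the share of the largest row. The next section removes this term.

## 3. Adaptive diagonal estimator

As observed in [4], the $i$-th entry of (1.1) is the least-squares coefficient for fitting the $i$-th row of $BG$ by a multiple of $g_i$. The residual of this fit measures $r_i$ at no further cost. We use it to choose the entries to compute exactly.

> **Algorithm 3.1.** Diagonal estimation with residual-based correction
>
> 1. **Input:** access to $x\mapsto Bx$, and integers $m\ge8$ and $1\le k\le m$.
> 2. Sample a standard Gaussian $G\in\mathbb R^{n\times m}$ and compute $BG$. Denote their rows by $g_i$ and $(BG)_i$.
> 3. For each $i$, set $\hat d_i=\langle g_i,(BG)_i\rangle/|g_i|^2$ and $s_i=|(BG)_i-\hat d_ig_i|^2$.
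> 4. Let $T$ be the indices of the $\min\{k,n\}$ largest $s_i$.
> 5. For each $i\in T$, compute $Be_i$ and replace $\hat d_i$ by $B_{ii}$.
> 6. **Return** $\hat d$.

The algorithm uses at most $m+k$ multiplications, in two rounds, and $O(nm)$ other operations. In every entry, its error is at most that of (1.1) with the same $G$.

### 3.1. Error of the adaptive estimator

**Theorem 3.1.** *For every $B\in\mathbb R^{n\times n}$ and $2\le p\le m-3$, the output of Algorithm 3.1 satisfies*
$$\|\hat d-\mathrm{diag}(B)\|_p\le\frac{\|B_{\rm off}\|_F}{\sqrt m}\left(1+C\Big(\frac m{m-p}\Big)^2\sqrt{\frac pk}\right).$$

*Proof.* The output is exact if $F=0$ or $k\ge n$, so assume $F=1$ and $k<n$. Put $\kappa=m/(m-p)$. Define the deterministic set of heavy rows
$$H=\{i:r_i^2>64/k\},$$
which has at most $m/64$ elements. The error is at most $X+Y$, where
$$X^2=\sum_{i\notin H}z_i^2,\qquad Y^2=\sum_{i\in H\setminus T}z_i^2 .$$

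*Light rows.* The variable $X$ is the error of (1.1) for the matrix obtained from $B$ by setting the rows in $H$ to zero. Since $k\le m$, that matrix has $\tau\le8/\sqrt k$. Theorem 2.3 gives
$$\|X\|_p\le\frac1{\sqrt m}+224\sqrt{\frac p{mk}}.\tag{3.1}$$

*The residuals.* The score $s_i$ is the squared norm of the projection of $y_i$ onto $g_i^\perp$. It vanishes if $r_i=0$. Otherwise $s_i=r_i^2b_i$, where $b_i\sim\chi^2_{m-1}$ is independent of $g_i$, and hence of $a_i$.

Let $R=\sum_is_i$. Since $\sum_ir_i^2=1$, Lemma 2.1 and the triangle inequality give
$$\|\sqrt R\|_t^2\le m-1+t\qquad(t\ge2).\tag{3.2}$$
By the choice of $T$,
$$r_i^2b_i\le R/k\qquad(i\in H\setminus T).\tag{3.3}$$

Let $\mathcal E$ be the event that $H\setminus T$ is nonempty. On $\mathcal E$, (3.3) shows that $\sqrt{R/b_i}>8$ for some $i\in H$. By Cauchy–Schwarz, (3.2) and Lemma 2.1,
$$\|\sqrt{R/b_i}\|_{(m-2)/2}\le\|\sqrt R\|_{m-2}\,\|b_i^{-1/2}\|_{m-2}\le\sqrt8 .$$
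Markov's inequality and a union bound give
$$\mathbb P(\mathcal E)\le\frac m{64}\,8^{-(m-2)/4}\le e^{-m/4}.\tag{3.4}$$

*Missed heavy rows.* We need failure probabilities far below (3.4), so we also bound the error on $\mathcal E$. For $i\in H$ put $\xi_i=\langle u_i,y_i\rangle/r_i$, so that $z_i^2=r_i^2\xi_i^2/a_i$. By (3.3),
$$Y\le k^{-1/2}\cdot\mathbf 1_{\mathcal E}\cdot\sqrt R\cdot\Big(\sum_{i\in H}\xi_i^2\Big)^{1/2}\cdot\max_{i\in H}(a_ib_i)^{-1/2}.\tag{3.5}$$
Define $q$ by $1/p=3/q+1/(m-2)$. Since $m-2-p\ge(m-p)/3$, we have $q\le9\kappa p\le t$, where $t:=9\kappa m$. We bound the four random factors in (3.5) separately.

- By (3.4), $\|\mathbf 1_{\mathcal E}\|_q\le e^{-m/(4q)}\le\min\{1,2\sqrt{q/m}\}\le9\sqrt{p/m}$. The last step uses $q\le18p$ when $p\le m/2$, and the bound $1$ otherwise.

- By (3.2), $\|\sqrt R\|_q\le\|\sqrt R\|_t\le\sqrt{2t}$.

- The third factor equals $f_M$, where $M_{ij}=(B_{\rm off})_{ij}\sqrt{a_j}/r_i$ for $i\in H$ and the other rows vanish. Each nonzero squared row norm is a convex combination of the $a_j$, and there are at most $m$ such rows. Hence $\|\rho(M)\|_t\le m^{1/t}\sqrt{2t}\le2\sqrt t$ and $\|M\|_F\le\sqrt m\,\rho(M)$. Lemma 2.2, applied conditionally on the $a_j$, gives
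$$\|f_M\|_q\le\|f_M\|_t\le\Big(1+\frac{6t}{m-1}\Big)2\sqrt t\le\frac{Ct^{3/2}}m .$$

- For each $i\in H$, the variables $a_i$ and $b_i$ are independent. Lemma 2.1 gives
$$\Big\|\max_{i\in H}(a_ib_i)^{-1/2}\Big\|_{m-2}\le m^{1/(m-2)}\frac4{\sqrt{m(m-1)}}\le\frac Cm .$$

Hölder's inequality in (3.5) now yields
$$\|Y\|_p\le C\sqrt{\frac p{mk}}\cdot\frac{t^2}{m^2}\le C\kappa^2\sqrt{\frac p{mk}}.$$
Adding (3.1) proves the theorem. $\square$

### 3.2. Determination of $m$ and $k$

**Theorem 3.2.** *There are choices of $m$ and $k$, depending only on $(\varepsilon,\delta)$, for which Algorithm 3.1 satisfies (1.2) for all $n$ and $B$, and:*

1. *$m+k\le C\Lambda$;*
2. *$m+k\le(1+o(1))\varepsilon^{-2}$ as $\varepsilon^2L\to0$;*
3. *$m+k\le(2+o(1))\Lambda$ as $\varepsilon^2L\to\infty$.*

*Proof.* Put $x=\varepsilon^2L$ and assume $F=1$. By Markov's inequality, the failure probability is at most $(\|\hat d-\mathrm{diag}(B)\|_p/\varepsilon)^p$.

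(1) For $k=m$ and $p=m/2$, Theorem 3.1 gives
$$\|\hat d-\mathrm{diag}(B)\|_{m/2}\le C_1F/\sqrt m\tag{3.6}$$
with an absolute constant $C_1$. Take $m=\lceil\max\{8,C_1^2\}\Lambda\rceil$. Since $\log(1+x)\le x/\sqrt{1+x}$,
$$\varepsilon^2m/C_1^2\ge x/\log(1+x)\ge\sqrt{1+x}.$$
The failure probability is therefore at most $(1+x)^{-m/8}\le e^{-L}$.

(2) Fix $\beta\in(0,1)$ and take
$$m=\lceil(1+\beta)\varepsilon^{-2}\rceil,\qquad k=\lceil x^{1/4}m\rceil,\qquad p=\sqrt x\,m .$$
As $x\to0$, we have $p\ge L/\sqrt x\to\infty$, while $L/p$, $p/k$ and $k/m$ tend to zero. Thus
$$e^{L/p}\|\hat d-\mathrm{diag}(B)\|_p\le(1+o(1))/\sqrt m\le\varepsilon$$
for small $x$, which gives (1.2). The cost is $(1+\beta+o(1))\varepsilon^{-2}$, and $\beta$ is arbitrary.

(3) Fix $\beta\in(0,1)$ and take
$$p=2(1+\beta)\Lambda,\qquad m=\lceil(1+\beta)p\rceil,\qquad k=\lceil\beta m\rceil .$$
Since $\Lambda\ge x/\log(1+x)\to\infty$, eventually $2\le p\le m-3$. Theorem 3.1 bounds the $L^p$ error by $C_\beta/\sqrt\Lambda$, where $C_\beta$ depends only on $\beta$. The negative logarithm of the failure probability is then at least
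$$\frac p2\log\frac{x}{C_\beta^2\log(1+x)}=(1+\beta)(1-o(1))L,$$
which exceeds $L$ for large $x$. The cost is $(2+o(1))(1+\beta)^3\Lambda$, and $\beta$ is arbitrary. $\square$

Algorithm 3.1 needs neither symmetry nor transposes, so it can replace (1.1) in the projection method of [12]. For positive semidefinite matrices, projection combined with the bound of [8] gives the following guarantee at cost $O(\sqrt L/\varepsilon+L)$. The new estimator removes the factor $\sqrt L$.

**Corollary 3.3.** *Let $A$ be symmetric positive semidefinite. Then $O(\varepsilon^{-1}+L)$ multiplications suffice to obtain $|\hat d-\mathrm{diag}(A)|\le\varepsilon\operatorname{tr}(A)$ with probability at least $1-\delta$.*

*Proof.* Let $\ell=\lceil C_2(\varepsilon^{-1}+L)\rceil$ for a large constant $C_2$. If $n<2\ell$, compute the diagonal exactly. Otherwise, let $Q$ be an orthonormal basis for the range of $A\Omega$, where $\Omega\in\mathbb R^{n\times2\ell}$ is standard Gaussian, and put $B=A(I-QQ^{\mathrm T})$.

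By [10, Thm. 10.7], with target rank and oversampling both equal to $\ell$,
$$\|B\|_F^2\le C\sum_{j>\ell}\lambda_j(A)^2\le C\operatorname{tr}(A)^2/\ell$$
with probability at least $1-Ce^{-\ell}$. Here the eigenvalues are in decreasing order.

Compute $\mathrm{diag}(AQQ^{\mathrm T})$ exactly, and apply Algorithm 3.1 to $B$ with $m=k=\ell$. By (3.6), the error is at most $eC_1\|B\|_F/\sqrt\ell$ with probability at least $1-e^{-\ell/2}$. For large $C_2$ this proves the claim, with at most $6\ell$ multiplications. $\square$

## 4. Optimality results

In this section, we compare Algorithm 3.1 with all other algorithms. Let $N(n,\varepsilon,\delta)$ be the least $N$ such that some randomized algorithm, using at most $N$ adaptively chosen products $Bx$, satisfies (1.2) for every $B\in\mathbb R^{n\times n}$. Define $N_{\rm sym}(n,\varepsilon,\delta)$ in the same way for symmetric inputs. Then $N_{\rm sym}\le N\le n$, and padding with zeros shows that both are nondecreasing in $n$. Lower bounds on $N_{\rm sym}$ also apply to algorithms that multiply by $B^{\mathrm T}$.

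### 4.1. Comparison with adaptive algorithms

For any input distribution, we may fix the algorithm's randomness so that its average failure probability is at most $\delta$. We call the sequence of queries and responses the *transcript*. Let $P$ be the orthogonal projector onto the span of the queries, and put $P^\perp=I-P$.

We use a standard conditioning principle (compare [17], which also uses rank-one perturbations of Gaussian matrices). Suppose the input is a linear function of a Gaussian vector. Given the transcript, that vector has the conditional law it would have if the realized queries had been fixed in advance. This follows by induction: given the earlier responses, the next response is a fixed linear function of a conditionally Gaussian vector.

Let $W=(Z+Z^{\mathrm T})/2$, where $Z\in\mathbb R^{n\times n}$ is standard Gaussian. Then $W$ is standard Gaussian on the space of symmetric matrices with the Frobenius inner product. Its density is $\varphi(W)\propto e^{-\|W\|_F^2/2}$. For symmetric $B$, knowing $BP$ is equivalent to knowing
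$$\Pi(B)=B-P^\perp BP^\perp,$$
and $\Pi$ is an orthogonal projection on that space.

The first lemma recovers the order $\varepsilon^{-2}$ of [4], now with the sharp constant.

**Lemma 4.1.** *For $n\ge36$,*
$$N_{\rm sym}(n,\varepsilon,\delta)\ge\left(\frac{1-\sqrt{2/n}}{\varepsilon+\sqrt{8/n}}\right)^2 .$$

*Proof.* Run an algorithm with $N$ queries on $B=W+D_d$, where $d\sim\mathcal N(0,\sigma^2I_n)$ is independent of $W$. By Gaussian concentration, each of the bounds
$$\|W_{\rm off}\|_F\le n/\sqrt2+3,\qquad|\mathrm{diag}(W)|\le\sqrt n+3$$
fails with probability at most $e^{-9/2}$. If both hold and the algorithm succeeds, then
$$|\hat d-d|\le w:=\varepsilon n/\sqrt2+2\sqrt n .$$
Consequently,
$$\mathbb P\{|\hat d-d|\le w\}\ge\tfrac12-2e^{-9/2}>e^{-1}.\tag{4.1}$$

Given the transcript, $\hat d$ is fixed and $d$ is Gaussian with inverse covariance $K=\sigma^{-2}I+J$, where $J_{ij}=\langle\Pi(e_ie_i^{\mathrm T}),\Pi(e_je_j^{\mathrm T})\rangle$. Since $J_{ii}=1-(1-P_{ii})^2\le2P_{ii}$,
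$$\operatorname{tr}K\le S:=2N+n/\sigma^2 .$$
For $\lambda>0$, a Gaussian integral gives
$$\mathbb E\big[e^{-\lambda|\hat d-d|^2/2}\mid\text{transcript}\big]\le\det(I+\lambda K^{-1})^{-1/2}\le(1+\lambda n/S)^{-n/2}.$$
The second inequality holds because $\mu\mapsto\log(1+\lambda/\mu)$ is convex and decreasing.

Put $\theta=w^2S/n^2$. If $\theta<1$, choose $\lambda$ so that $1+\lambda n/S=1/\theta$. Markov's inequality and $\log\theta\le2(\sqrt\theta-1)$ give
$$\mathbb P\{|\hat d-d|\le w\}\le(\theta e^{1-\theta})^{n/2}\le e^{-n(1-\sqrt\theta)^2/2}.$$
With (4.1), this shows that $\sqrt\theta\ge1-\sqrt{2/n}$, which is also true when $\theta\ge1$. Finally, $\sqrt\theta\to\sqrt N(\varepsilon+\sqrt{8/n})$ as $\sigma\to\infty$. $\square$

The second lemma shows that a rank-one perturbation escapes any algorithm with a probability that cannot be too small.

**Lemma 4.2.** *Suppose an algorithm with $N<n$ queries satisfies (1.2) for all symmetric $n\times n$ matrices. Put $\gamma=1-N/n$ and $\eta=\gamma-\varepsilon\sqrt{1-\gamma^2}$. If $\eta>0$, then*
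$$L\le n\Big(14+\log\big(1+4\varepsilon\sqrt n/\eta\big)\Big).$$

*Proof.* Put $t=\sqrt n+4\varepsilon n/\eta$ and $\alpha=\sqrt n/t\le1$. Let $\mathcal V$ be an $\alpha$-net of $S^{n-1}$ with $\#\mathcal V\le(3/\alpha)^n$. Consider the input $W+stvv^{\mathrm T}$, where the sign $s$ and the vector $v\in\mathcal V$ are uniform and independent of each other and of $W$. Let $\psi$ be its density. Fix the algorithm's randomness so that its set $\mathcal F$ of failing inputs satisfies $\int_{\mathcal F}\psi\le\delta$.

Let $\mathcal G=\{\|W\|_{\rm op}\le4\sqrt n\}$. By (F2) and Markov's inequality, $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$ we have $\|W\|_F\le4n$.

*Two inputs with the same transcript.* Run the algorithm on $W$ itself. Let $i$ be the first index with $P^\perp_{ii}\ge\gamma$, which exists because $\operatorname{tr}P^\perp\ge n-N$. Put $q=P^\perp e_i/|P^\perp e_i|$. Then $q_i^2=P^\perp_{ii}\ge\gamma$, so
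$$\|(qq^{\mathrm T})_{\rm off}\|_F\le\sqrt{1-\gamma^2}.$$

Since $q$ is orthogonal to every query, the matrices $W_\pm=W\pm tqq^{\mathrm T}$ produce the same transcript and output as $W$. Their $i$-th diagonal entries differ by at least $2t\gamma$, so the error on one of them is at least $t\gamma$. On $\mathcal G$,
$$t\gamma=t\eta+\varepsilon t\sqrt{1-\gamma^2}>\varepsilon\big(4n+t\sqrt{1-\gamma^2}\big)\ge\varepsilon\|(W_\pm)_{\rm off}\|_F .$$
Thus, on $\mathcal G$, at least one of $W_+$ and $W_-$ belongs to $\mathcal F$.

*Their densities.* Choose $v\in\mathcal V$ with $|q-v|\le\alpha$. The matrix
$$\Delta=t(qq^{\mathrm T}-vv^{\mathrm T})=t(q-v)q^{\mathrm T}+tv(q-v)^{\mathrm T}$$
has nuclear norm, and hence Frobenius norm, at most $2\sqrt n$. On $\mathcal G$ we therefore have $|\langle W,\Delta\rangle|\le8n$ and $\|\Delta\|_F^2/2\le2n$. It follows that
$$\psi(W_\pm)\ge\frac{\varphi(W\pm\Delta)}{2\,\#\mathcal V}\ge\frac{e^{-10n}}{2\,\#\mathcal V}\,\varphi(W).\tag{4.2}$$

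*Change of variables.* Given the transcript of $W$, the component $\Pi(W)$ is fixed and $W-\Pi(W)$ is standard Gaussian on $\ker\Pi$. The matrix $tqq^{\mathrm T}$ is then a fixed element of $\ker\Pi$. Translating the conditional integral by $\pm tqq^{\mathrm T}$ shows that, for every measurable $h\ge0$ and each sign,
$$\mathbb Eh(W)=\mathbb E\big[h(W_\pm)\varphi(W_\pm)/\varphi(W)\big].$$
Take $h=\mathbf 1_{\mathcal F}\psi/\varphi$, sum over the two signs, and use (4.2):
$$2\delta\ge\mathbb E\sum_\pm\mathbf 1_{\mathcal F}(W_\pm)\frac{\psi(W_\pm)}{\varphi(W)}\ge\frac{e^{-10n}}{2\,\#\mathcal V}\,\mathbb P(\mathcal G).$$
Hence $\delta\ge\frac18e^{-10n}(\alpha/3)^n$. Taking logarithms proves the claim. $\square$

**Theorem 4.3.** *For all $n\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/2$, with $L=\log(1/\delta)$ and $\Lambda=L/\log(1+\varepsilon^2L)$,*
$$c\min\{n,\Lambda\}\le N_{\rm sym}(n,\varepsilon,\delta)\le N(n,\varepsilon,\delta)\le C\min\{n,\Lambda\}.$$
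*Moreover, let $\varepsilon\to0$, with $\delta$ allowed to depend on $\varepsilon$. Then both $\sup_nN$ and $\sup_nN_{\rm sym}$ equal*
$$\frac{1+o(1)}{\varepsilon^2}\quad\text{if }\varepsilon^2L\to0,\qquad\qquad\frac{(2+o(1))\,L}{\log(\varepsilon^2L)}\quad\text{if }\varepsilon^2L\to\infty .$$

*Proof.* The upper bounds follow from Theorem 3.2 and $N\le n$.

For the lower bounds, put $x=\varepsilon^2L$ and $N_0=N_{\rm sym}(n,\varepsilon,\delta)$. We have $N_0\ge1$, because (1.2) requires each diagonal matrix to be recovered exactly with probability at least $1/2$. Together with Lemma 4.1, this gives $N_0\ge c\min\{n,\varepsilon^{-2}\}$. That suffices when $x\le1$, since then $\Lambda\le\varepsilon^{-2}/\log2$.

Let $x>1$, so that $\Lambda\le L/\log2$. We may assume $N_0\le n/5$ and $N_0\le L$, since otherwise the bound already holds. Apply Lemma 4.2 in dimension $5N_0$, where $\gamma=4/5$ and $\eta\ge1/5$. It gives
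$$L\le5N_0\big(14+\log(1+20\sqrt{5x})\big)\le CN_0\log(1+x),$$
so $N_0\ge c\Lambda$.

For the leading constants, put $N_\infty=\sup_nN_{\rm sym}\le C\Lambda$. Letting $n\to\infty$ in Lemma 4.1 gives $N_\infty\ge\varepsilon^{-2}$, which settles the case $x\to0$.

If $x\to\infty$ and $\varepsilon\to0$, fix $\beta\in(0,1)$ and apply Lemma 4.2 with $N=N_\infty$ and $n=\lceil(1+\beta)N_\infty\rceil$. Eventually $\eta\ge\beta/(1+\beta)-\varepsilon\ge\beta/4$ and $\varepsilon^2n\le Cx$. Since $N_\infty\to\infty$,
$$L\le(1+\beta+o(1))\,N_\infty\big(\tfrac12\log x+C_\beta\big),$$
where $C_\beta$ depends only on $\beta$. As $\beta$ is arbitrary, $N_\infty\ge(2-o(1))L/\log x$. $\square$

### 4.2. Comparison with non-adaptive algorithms

The bound of [8] is optimal among algorithms that multiply only by $B$ and fix all their queries in advance. In this sense the second round of Algorithm 3.1 is necessary.

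**Proposition 4.4.** *Fix $N$, $\varepsilon$ and $\delta$. Suppose that, for arbitrarily large $n$, some algorithm satisfies (1.2) for all $B\in\mathbb R^{n\times n}$ using $N$ non-adaptive products $Bx$. Then*
$$\delta\ge\mathbb P\{\chi_1^2>\varepsilon^2N\},$$
*and hence $N\ge cL/\varepsilon^2$.*

*Proof.* Let $\Psi(t)=\mathbb P\{\chi^2_1>t\}$. This function is decreasing, and it is convex because the $\chi_1^2$ density is decreasing.

Take $B=e_i(h+\zeta e_i)^{\mathrm T}$, where $i$ is a uniform index, $h\sim\mathcal N(0,I_n)$ and $\zeta\sim\mathcal N(0,n^2)$, all independent. With probability $1-o(1)$ as $n\to\infty$,
$$\varepsilon|h|+|h_i|\le w:=\varepsilon\sqrt n+2n^{1/4}.$$
On this event, success implies $|\hat d_i-\zeta|\le w$.

Fix the algorithm's randomness, so that $P$ is deterministic. The responses are determined by $i$ and $P(h+\zeta e_i)$. Given these, $\zeta$ is Gaussian with inverse variance $n^{-2}+P_{ii}$. An interval of given length has the largest Gaussian measure when it is centered at the mean. Therefore
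$$\delta+o(1)\ge\frac1n\sum_{i=1}^n\Psi\big(w^2(n^{-2}+P_{ii})\big)\ge\Psi\big(w^2(n^{-2}+N/n)\big).$$
Letting $n\to\infty$ gives $\delta\ge\Psi(\varepsilon^2N)$.

Finally, $\Psi^{-1}(\delta)/\log(1/\delta)$ is positive and continuous on $(0,1/2]$ and tends to $2$ as $\delta\to0$. It is therefore bounded below by a positive constant. $\square$

## 5. Conclusions

The product $\varepsilon^{-2}\log(1/\delta)$ in earlier bounds comes from a few heavy rows. The residuals of the Gaussian estimator identify these rows, and one more round of multiplications removes their error. The resulting cost is optimal up to an absolute constant for every $n$, $\varepsilon\le1$ and $\delta\le1/2$. For unrestricted $n$ and $\varepsilon\to0$, its leading constant is also optimal at both ends of the range of $\varepsilon^2\log(1/\delta)$.

These results are theoretical. We have not optimized the non-asymptotic constants or run numerical experiments. Two questions remain open: the leading constant when $\varepsilon^2\log(1/\delta)$ is of order one, and whether a single round suffices for symmetric matrices.
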